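# Completeness for Four S4.2 Logics of Knowledge-wh: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge-wh can be analysed as mention-some knowledge or as mention-some true belief, in each case with or without sensitivity to false belief. Yang axiomatized the four corresponding bundled operators, with and without identity, and proved the systems sound and strongly complete for constant-domain models that are reflexive, transitive and strongly convergent. That proof builds a tree of formula sets by repairing five kinds of defects, and then attaches a final cluster. We give a shorter proof for the same eight systems, under the usual assumption that there are infinitely many variables. Following Thomason and Goldblatt, we take as worlds the maximal consistent sets closed under certain infinitary rules. We show that the formulas believed at such a world are again closed under these rules. The canonical model is therefore already strongly convergent, and neither the tree nor the added cluster is needed.

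## 1 Introduction

To know where to buy a ticket, it is often enough to know of one place that it sells tickets. This *mention-some* (MS) reading of knowledge-wh has the form $\exists x\,\mathsf K\phi$, and Y. Wang [15] proposed treating that combination as a single *bundled operator*. Its decision problem is studied in [7] and its axiomatization in [14].

The reading has been contested from two sides. George [4] argues that false beliefs about other answers can destroy knowledge-wh, a feature called *false belief sensitivity* (FS). Carter and Pritchard [1] argue that knowledge-how tolerates luck of a kind that propositional knowledge does not, which suggests replacing knowledge by true belief. Yang [16] accordingly studies four operators:

$$
\begin{array}{lcl}
[\mathsf{tB}^{\mathtt{MS}}]^x\phi &:=& \exists x(\mathsf B\phi\wedge\phi)\\
[\mathsf{tB}^{\mathtt{MS}}_{\mathtt{FS}}]^x\phi &:=& \exists x(\mathsf B\phi\wedge\phi)\wedge\forall x(\mathsf B\phi\to\phi)\\
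[\mathsf{K}^{\mathtt{MS}}]^x\phi &:=& \exists x\,\mathsf K\phi\\
[\mathsf{K}^{\mathtt{MS}}_{\mathtt{FS}}]^x\phi &:=& \exists x\,\mathsf K\phi\wedge\forall x(\mathsf B\phi\to\phi).
\end{array}
$$

The main theorem of [16] gives each of them a sound and strongly complete axiomatization over constant-domain $S4.2$-models. We know of no other proof of that theorem. (The later general theory of Ding and Yang [3] concerns propositional bundles.) The first obstacle to a proof is that maximal consistent sets may lack witnesses.

**Example 1.1.** Carol knows where to buy a ticket, but none of the places we have named sells one. The set $\{[\mathsf K^{\mathtt{MS}}]^xPx\}\cup\{\neg Py\mid y\text{ a variable}\}$ describes her situation. It is satisfiable, but not in a model where every object is the value of a variable.

So some maximal consistent sets must be discarded. This creates a second obstacle, since those that remain need not obviously form a convergent frame. In general, completeness need not pass from a propositional modal logic to its quantified extension with the Barcan formula [2].

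We meet the first obstacle with a classical method. Quantifier rules under nested modalities go back to Thomason [13]. Canonical models of theories closed under infinitary rules were developed by Goldblatt [5] and Segerberg [10], with an extension lemma in the style of Rasiowa and Sikorski [9]; see [12] for recent related work. We claim no novelty for this method, and we prove the part of it that we use.

Our contribution is to apply the method to these logics and to show that it also removes the second obstacle (Lemma A.6). Beyond elementary modal reasoning and the usual facts about substitution, we assume only the ordinary Lindenbaum lemma and first-order compactness. For countable languages, compactness can be omitted too.

## 2 First-order $S4.2$-models

We begin with the models of [16]. Fix a set $\mathcal P$ of predicates, of any cardinality.

**Definition 2.1.** A *model* is a tuple $\mathcal M=(W,D,R,\rho)$, where $W$ and $D$ are nonempty, $R\subseteq W^2$, and $\rho(P,w)\subseteq D^n$ for each $n$-ary $P\in\mathcal P$ and each $w\in W$. In particular, the domain is constant.

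**Definition 2.2.** The relation $R$ is *strongly convergent* if for each $w$ there is a $u$ such that $wRv$ implies $vRu$ for every $v$. An *$S4.2$-model* is a model whose relation is reflexive, transitive and strongly convergent.

The epistemic use of $S4.2$, with belief defined as the epistemic possibility of knowledge, is due to Lenzen [6]; see also Stalnaker [11].

## 3 Languages and semantics

Fix an infinite set $\mathbf X$ of variables. Throughout, $\mathsf Q$ is any one of the four operators. We speak of an *FS case* when it carries the subscript $\mathtt{FS}$.

**Definition 3.1.** The language $\mathcal L(\mathsf Q)$ is given by

$$\phi::=P(y_1,\dots,y_n)\mid\neg\phi\mid\phi\wedge\phi\mid\mathsf K\phi\mid\mathsf Q^x\phi,$$

where $\mathsf Q^x$ binds $x$. The language $\mathcal L_\approx(\mathsf Q)$ also has the atoms $x\approx y$. We put $\hat{\mathsf K}\phi:=\neg\mathsf K\neg\phi$ and $\mathsf B\phi:=\hat{\mathsf K}\mathsf K\phi$, and

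$$
\mathsf A\phi:=\begin{cases}\mathsf B\phi\wedge\phi&\text{if }\mathsf Q\text{ is }[\mathsf{tB}^{\mathtt{MS}}]\text{ or }[\mathsf{tB}^{\mathtt{MS}}_{\mathtt{FS}}],\\ \mathsf K\phi&\text{if }\mathsf Q\text{ is }[\mathsf{K}^{\mathtt{MS}}]\text{ or }[\mathsf{K}^{\mathtt{MS}}_{\mathtt{FS}}].\end{cases}
$$

**Definition 3.2.** Let $\sigma:\mathbf X\to D$. Atoms and Boolean connectives are evaluated as usual, with $\approx$ read as identity. Further:

- $\mathcal M,w,\sigma\vDash\mathsf K\phi$ iff $\mathcal M,v,\sigma\vDash\phi$ whenever $wRv$.
- $\mathcal M,w,\sigma\vDash\mathsf Q^x\phi$ iff $\mathcal M,w,\sigma[x\mapsto a]\vDash\mathsf A\phi$ for some $a\in D$ and, in the FS cases, $\mathcal M,w,\sigma[x\mapsto b]\vDash\mathsf B\phi\to\phi$ for all $b\in D$.

We write $\phi[y/x]$ for the substitution of $y$ for the free occurrences of $x$. It must be *admissible* in the usual sense: no such occurrence lies in the scope of $\mathsf Q^y$. Then $\phi[y/x]$ holds under $\sigma$ exactly where $\phi$ holds under $\sigma[x\mapsto\sigma(y)]$.

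## 4 The logics

Each system of [16] contains $\mathbf{S4.2}$ for $\mathsf K$. This consists of the tautologies, modus ponens, necessitation, distribution of $\mathsf K$ over implication, and the schemas

$$\mathtt T:\ \mathsf K\phi\to\phi,\qquad \mathtt 4:\ \mathsf K\phi\to\mathsf{KK}\phi,\qquad \mathtt{.2}:\ \hat{\mathsf K}\mathsf K\phi\to\mathsf K\hat{\mathsf K}\phi.$$

The remaining principles are listed below. In the rules,

$$N(\theta):=\psi_0\to\mathsf K(\psi_1\to\cdots\mathsf K(\psi_n\to\theta)\cdots),$$

where $n\ge0$ and $x$ is free in none of the $\psi_i$. For $n=0$, this is $\psi_0\to\theta$.

| Name | Axiom or rule |
|---|---|
| $\mathtt{TBtoK_{wh}}$ | $(\mathsf B\phi\wedge\phi)[y/x]\to\mathsf Q^x\phi$ |
| $\mathtt{KtoK_{wh}}$ | $\mathsf K\phi[y/x]\to\mathsf Q^x\phi$ |
| $\mathtt{K_{wh}toFS}$ | $\mathsf Q^x\phi\to(\mathsf B\phi\to\phi)[y/x]$ |
| $\mathtt{BtoBK_{wh}}$ | $\mathsf B\phi[y/x]\to\mathsf B\mathsf Q^x\phi$ |
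| $\mathtt{K_{wh}toTB}$ | from $\vdash N(\neg(\mathsf B\phi\wedge\phi))$ infer $\vdash N(\neg\mathsf Q^x\phi)$ |
| $\mathtt{K_{wh}toK}$ | from $\vdash N(\neg\mathsf K\phi)$ infer $\vdash N(\neg\mathsf Q^x\phi)$ |
| $\mathtt{FS\&BtoK_{wh}}$ | from $\vdash N(\mathsf B\phi\to\phi)$ infer $\vdash N(\mathsf B\phi[y/x]\to\mathsf Q^x\phi)$ |
| $\mathtt{FS\&KtoK_{wh}}$ | from $\vdash N(\mathsf B\phi\to\phi)$ infer $\vdash N(\mathsf K\phi[y/x]\to\mathsf Q^x\phi)$ |

The logic $\mathbf{S4.2}^{\mathsf Q}$ selects from this list as follows.

| $\mathsf Q$ | Principles added to $\mathbf{S4.2}$ |
|---|---|
| $[\mathsf{tB}^{\mathtt{MS}}]$ | $\mathtt{TBtoK_{wh}}$, $\mathtt{K_{wh}toTB}$ |
| $[\mathsf{tB}^{\mathtt{MS}}_{\mathtt{FS}}]$ | $\mathtt{K_{wh}toFS}$, $\mathtt{BtoBK_{wh}}$, $\mathtt{K_{wh}toTB}$, $\mathtt{FS\&BtoK_{wh}}$ |
| $[\mathsf{K}^{\mathtt{MS}}]$ | $\mathtt{KtoK_{wh}}$, $\mathtt{K_{wh}toK}$ |
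| $[\mathsf{K}^{\mathtt{MS}}_{\mathtt{FS}}]$ | $\mathtt{K_{wh}toFS}$, $\mathtt{BtoBK_{wh}}$, $\mathtt{K_{wh}toK}$, $\mathtt{FS\&KtoK_{wh}}$ |

The logic $\mathbf{S4.2}^{\mathsf Q}_\approx$, in the language $\mathcal L_\approx(\mathsf Q)$, also has the axioms

$$x\approx x,\qquad x\approx y\to(\phi[x/z]\to\phi[y/z]),\qquad x\not\approx y\to\mathsf K(x\not\approx y).$$

A set is *consistent* if no finite conjunction of its members is refutable. Strong completeness means that every consistent set is satisfiable. We abbreviate "maximal consistent set" to MCS.

**Theorem 4.1** (Yang [16]). *For each of the four operators $\mathsf Q$, both $\mathbf{S4.2}^{\mathsf Q}$ and $\mathbf{S4.2}^{\mathsf Q}_\approx$ are sound and strongly complete for the class of constant-domain $S4.2$-models.*

The appendix contains the full proof, for all eight systems together. Here is its plan.

We call a theory *closed* if it obeys infinitary versions of the rules for $\mathsf Q$, with one premise for each variable. The set of theorems is closed, and every consistent closed theory extends to a closed MCS. For a closed MCS $\Delta$, consider

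$$\Delta_{\mathsf K}=\{\theta\mid\mathsf K\theta\in\Delta\},\qquad\Delta_{\mathsf B}=\{\theta\mid\mathsf B\theta\in\Delta\}.$$

Both are closed theories. Extensions of $\Delta_{\mathsf K}$ supply the successors needed for the truth lemma. An extension of $\Delta_{\mathsf B}$ is seen by every successor of $\Delta$, which gives strong convergence.

## 5 Comparisons

### 5.1 Differences

The proof in [16] enlarges the language and works with finite labelled trees satisfying four coherence conditions. It repairs five kinds of defects, recording changes to a label along the branch back to the root, and passes to a limit. It then adds a second family of worlds, for which successors and witnesses are verified separately.

Here the worlds are defined by one closure condition, and the only construction is the two-case recursion in Lemma A.5. That lemma supplies the initial world, the successors and the point of convergence. The four operators are treated together because the argument for convergence needs only that $\mathsf A\phi$ lies between $\mathsf K\phi$ and $\mathsf B\phi$.

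The proof in [16] also uses three auxiliary theorems about $\mathsf Q$, whose derivations are left to the reader. We derive the one about renaming and do not need the other two.

### 5.2 Commonalities

Both proofs use variables as objects and depend on the nested form of Yang's rules. Both find the point of convergence among the extensions of a belief set, in line with Stalnaker's description of belief [11].

The closest antecedent of Lemma A.6 is Yang's verification that the added worlds have witnesses, and $\mathtt{BtoBK_{wh}}$ plays the same role in both arguments. Our lemma obtains closure under all the nested rules, so these worlds need no separate treatment.

## 6 Conclusion

The four logics of knowledge-wh admit a direct canonical model proof of completeness. The step specific to them is that closure under the witness rules passes from a world to the set of its beliefs. It would be interesting to know which mention-all operators have the same property.

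## A Appendix

We prove Theorem 4.1. Fix any of the eight logics, and write $\vdash$ for provability in it.

**Proposition A.1.** *Every theorem is valid on $S4.2$-models.*

*Proof.* The $\mathbf{S4.2}$ principles and the identity axioms are sound for the usual reasons. The axioms $\mathtt{TBtoK_{wh}}$, $\mathtt{KtoK_{wh}}$ and $\mathtt{K_{wh}toFS}$, in their respective logics, are immediate from Definition 3.2.

Suppose the premise $N(\theta)$ of a rule for $\mathsf Q$ is valid. Take an assignment $\sigma$ and a path $w_0R\cdots Rw_n$ with each $\psi_i$ true at $w_i$ under $\sigma$. As $x$ is not free in the $\psi_i$, the formula $\theta$ holds at $w_n$ under every $\sigma[x\mapsto a]$. If $\theta$ is $\neg\mathsf A\phi$, then $\mathsf Q^x\phi$ fails at $w_n$, as required. If $\theta$ is $\mathsf B\phi\to\phi$, then the universal clause for $\mathsf Q^x\phi$ holds at $w_n$. The rule's antecedent, $\mathsf K\phi[y/x]$ or $\mathsf B\phi[y/x]$, then gives $\mathsf A\phi[y/x]$ and hence $\mathsf Q^x\phi$.

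For $\mathtt{BtoBK_{wh}}$, given $w$, choose $u$ as in Definition 2.2. Reflexivity gives $wRu$. Suppose $\mathsf B\phi[y/x]$ holds at $w$, so that $\mathsf K\phi[y/x]$ holds at some $v$ with $wRv$. Let $uRt$. Since $vRuRt$, the formula $\mathsf K\phi[y/x]$ holds at $t$, and so does $\mathsf A\phi[y/x]$. Moreover, $tRs$ implies $wRs$, hence $sRuRt$, hence $sRt$. So $\mathsf B\phi\to\phi$ holds at $t$ under every assignment. Thus $\mathsf Q^x\phi$ holds at every successor $t$ of $u$, and $\mathsf B\mathsf Q^x\phi$ holds at $w$. $\Box$

For completeness, we first put the principles for $\mathsf Q$ in a uniform form. With the side condition on $N$ as before, we have:

- **(I)** Outside the FS cases, $\vdash\mathsf A\phi[y/x]\to\mathsf Q^x\phi$.
- **(MS)** In all cases, $\vdash N(\neg\mathsf A\phi)$ implies $\vdash N(\neg\mathsf Q^x\phi)$.
- **(FS)** In the FS cases, $\vdash N(\mathsf B\phi\to\phi)$ implies $\vdash N(\mathsf A\phi[y/x]\to\mathsf Q^x\phi)$.

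These are all primitive, except for (FS) with $[\mathsf{tB}^{\mathtt{MS}}_{\mathtt{FS}}]$. That case follows from $\mathtt{FS\&BtoK_{wh}}$, because $N$ preserves provable implication.

We also use the following theorems of $\mathbf{S4.2}$:

- **(a)** $\mathsf K\phi\to\mathsf A\phi$, $\ \mathsf A\phi\to\mathsf B\phi$, and $\neg\mathsf B\bot$.
- **(b)** $\mathsf B\phi\to\mathsf{BK}\phi$ and $\neg\mathsf B\phi\to\mathsf K\neg\mathsf B\phi$.
- **(c)** $\mathsf B\phi\wedge\mathsf B\psi\to\mathsf B(\phi\wedge\psi)$.

Here (a) follows from $\mathtt T$, and (b) from $\mathtt 4$. For (c), the antecedent gives $\mathsf K\hat{\mathsf K}\mathsf K\phi\wedge\hat{\mathsf K}\mathsf{KK}\psi$ by $\mathtt 4$ and $\mathtt{.2}$. Normality yields $\hat{\mathsf K}\hat{\mathsf K}(\mathsf K\phi\wedge\mathsf K\psi)$, and $\mathtt 4$ yields $\mathsf B(\phi\wedge\psi)$.

**Lemma A.2** (Renaming). *Formulas that differ only by a renaming of bound variables are provably equivalent.*

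*Proof.* By induction on formulas, it suffices to prove $\vdash\mathsf Q^x\phi\leftrightarrow\mathsf Q^z\psi$ in two situations:

- $z=x$ and $\vdash\phi\leftrightarrow\psi$;
- $z$ is fresh and $\psi=\phi[z/x]$.

In both, neither $x$ nor $z$ is free in $\mathsf Q^x\phi$ or $\mathsf Q^z\psi$, and we have $\vdash\phi[z/x]\leftrightarrow\psi$ and $\vdash\psi[x/z]\leftrightarrow\phi$, with admissible substitutions. These conditions are symmetric, so one implication is enough.

We have
$$\vdash\mathsf Q^x\phi\to(\mathsf A\psi[x/z]\to\mathsf Q^z\psi).$$
Outside the FS cases, this follows from (I). In the FS cases, $\mathtt{K_{wh}toFS}$ gives $\vdash\mathsf Q^x\phi\to(\mathsf B\psi\to\psi)$, and we apply (FS) with $n=0$.

Hence $\vdash\mathsf Q^x\phi\wedge\neg\mathsf Q^z\psi\to\neg\mathsf A\phi$. By (MS), $\vdash\mathsf Q^x\phi\wedge\neg\mathsf Q^z\psi\to\neg\mathsf Q^x\phi$, that is, $\vdash\mathsf Q^x\phi\to\mathsf Q^z\psi$. $\Box$

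Such formulas also have the same truth conditions. We identify them from now on, so that $\phi[y/x]$ is defined for every $y$. Through Lemma A.9 we assume that the language is countable. The final step removes this assumption.

**Definition A.3.** An *$\omega$-rule* is a pair $\Pi/\kappa$, consisting of a set of premises and a conclusion, generated as follows. The *basic* $\omega$-rules are, for all $\phi,x,y$,

$$\{\neg\mathsf A\phi[z/x]\mid z\in\mathbf X\}\ \big/\ \neg\mathsf Q^x\phi \tag{1}$$

and, in the FS cases only,

$$\{(\mathsf B\phi\to\phi)[z/x]\mid z\in\mathbf X\}\ \big/\ \mathsf A\phi[y/x]\to\mathsf Q^x\phi. \tag{2}$$

If $\Pi/\kappa$ is an $\omega$-rule and $\psi$ is any formula, then the following are also $\omega$-rules:

$$\{\psi\to\pi\mid\pi\in\Pi\}\ /\ \psi\to\kappa,\qquad\qquad\{\mathsf K\pi\mid\pi\in\Pi\}\ /\ \mathsf K\kappa.$$

A *theory* is a set of formulas that contains all theorems and is closed under modus ponens. A theory $T$ is *closed* if $\Pi\subseteq T$ implies $\kappa\in T$ for every $\omega$-rule $\Pi/\kappa$.

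Each $\omega$-rule is specified by finitely many formulas and variables, so there are countably many. They yield no new theorems:

**Lemma A.4.** *The set of theorems is closed.*

*Proof.* An $\omega$-rule results from a basic one by attaching a string of prefixes "$\psi\to$" and "$\mathsf K$". Merge adjacent antecedents by conjunction, and insert "$\top\to$" where an antecedent is missing. Up to provable equivalence, the string then has the form $N(\cdot)$ for some $\psi_0,\dots,\psi_n$, in which $x$ may be free.

Suppose all the premises are theorems. Choose $z$ distinct from $x,y$ and not occurring in $\phi,\psi_0,\dots,\psi_n$, and let $\phi'=\phi[z/x]$. The premise indexed by $z$ is $N(\neg\mathsf A\phi')$ or $N(\mathsf B\phi'\to\phi')$. Applying (MS) or (FS) with the variable $z$ gives, respectively,
$$\vdash N(\neg\mathsf Q^z\phi')\qquad\text{or}\qquad\vdash N(\mathsf A\phi'[y/z]\to\mathsf Q^z\phi').$$
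This is the required conclusion, since $\phi'[y/z]=\phi[y/x]$ and $\mathsf Q^z\phi'$ is a renaming of $\mathsf Q^x\phi$. $\Box$

The next lemma is the classical extension argument [5, 9].

**Lemma A.5** (Extension). *If $T$ is a closed theory and $\chi\notin T$, then some closed MCS includes $T$ and omits $\chi$.*

*Proof.* List the $\omega$-rules as $\Pi_i/\kappa_i$ for $i\in\omega$. We define formulas $\gamma_i$ with $\neg\gamma_i\notin T$, starting from $\gamma_0=\neg\chi$.

- If $\gamma_i\to\kappa_i\in T$, let $\gamma_{i+1}=\gamma_i$.
- Otherwise, since $T$ is closed, there is $\pi\in\Pi_i$ with $\gamma_i\to\pi\notin T$. Let $\gamma_{i+1}=\gamma_i\wedge\neg\pi$.

Each $\gamma_{i+1}$ implies $\gamma_i$, so $T\cup\{\gamma_i\mid i\in\omega\}$ is consistent. Extend it to an MCS. This MCS omits $\chi$, and for every $i$ it contains $\kappa_i$ or omits a member of $\Pi_i$. Hence it is closed. $\Box$

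We now come to the main step.

**Lemma A.6.** *If $\Delta$ is a closed MCS, then $\Delta_{\mathsf K}$ and $\Delta_{\mathsf B}$ are consistent closed theories.*

*Proof.* Both sets are theories: $\Delta_{\mathsf K}$ by normality, and $\Delta_{\mathsf B}$ by (a), (c) and the monotonicity of $\mathsf B$. By (a), $\Delta_{\mathsf K}\subseteq\Delta_{\mathsf B}$ and $\bot\notin\Delta_{\mathsf B}$, so both are consistent. The theory $\Delta_{\mathsf K}$ is closed because prefixing $\mathsf K$ to an $\omega$-rule gives an $\omega$-rule.

Write $T=\Delta_{\mathsf B}$. By (b) and (a), for every formula $\theta$:

- **(i)** if $\theta\in T$, then $\mathsf K\theta\in T$, and so $\mathsf A\theta\in T$;
- **(ii)** if $\theta\notin T$, then $\neg\mathsf B\theta\in\Delta_{\mathsf K}$, and so $\neg\mathsf A\theta\in\Delta_{\mathsf K}$.

We prove the following claim, which implies that $T$ is closed:

> For every $\omega$-rule $\Pi/\kappa$, there is a single premise $\pi\in\Pi$ with $\pi\to\kappa\in T$.

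The proof is by induction on the generation of the rule. Note that if $\kappa\in T$, any premise will do.

*Rule (1).* If $\phi[z/x]\in T$ for some $z$, then $\mathsf A\phi[z/x]\in T$ by (i), and we take $\pi=\neg\mathsf A\phi[z/x]$. Otherwise all the premises lie in $\Delta_{\mathsf K}$, by (ii). As $\Delta_{\mathsf K}$ is closed, $\kappa\in\Delta_{\mathsf K}\subseteq T$.

*Rule (2).* If $\phi[y/x]\in T$, then $\mathsf Q^x\phi\in T$ by $\mathtt{BtoBK_{wh}}$. Otherwise $\neg\mathsf A\phi[y/x]\in T$ by (ii). Either way, $\kappa\in T$.

*Prefixes.* Suppose $\pi\to\kappa\in T$. Then $(\psi\to\pi)\to(\psi\to\kappa)\in T$ by propositional logic, and $\mathsf K\pi\to\mathsf K\kappa\in T$ by (i) and distribution. $\Box$

**Definition A.7.** For MCSs, let $\Delta R\Theta$ mean $\Delta_{\mathsf K}\subseteq\Theta$. Given a closed MCS $\Gamma$, let $x\sim y$ mean $x\approx y\in\Gamma$ if the language has identity, and $x=y$ otherwise. The model $\mathcal M_\Gamma$ has:

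- as worlds, the closed MCSs $\Delta$ with $\Gamma R\Delta$, related by $R$;
- as domain, the set of $\sim$-classes $[x]$ of variables;
- $\rho(P,\Delta)=\{([x_1],\dots,[x_n])\mid P(x_1,\dots,x_n)\in\Delta\}$.

Its canonical assignment is $\sigma(x)=[x]$.

When identity is present, the first two identity axioms make $\sim$ an equivalence relation. Taking $\mathsf K(x\approx z)$ for $\phi$ in the second, we also get $\vdash x\approx y\to\mathsf K(x\approx y)$. With the third axiom, this shows that every world contains exactly the same equations as $\Gamma$. By the second axiom again, whether $P(x_1,\dots,x_n)$ belongs to a world depends only on the classes $[x_i]$.

**Lemma A.8.** *$\mathcal M_\Gamma$ is an $S4.2$-model.*

*Proof.* By $\mathtt T$ and $\mathtt 4$, the relation $R$ is reflexive and transitive on MCSs. In particular, $\Gamma$ is a world, and so is every closed MCS that is an $R$-successor of a world.

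Let $\Delta$ be a world. Lemmas A.6 and A.5 give a closed MCS $\Theta\supseteq\Delta_{\mathsf B}$. If $\Delta R\Delta'$ and $\mathsf K\theta\in\Delta'$, then $\hat{\mathsf K}\mathsf K\theta\in\Delta$, so $\theta\in\Theta$. Thus $\Delta'R\Theta$ for every successor $\Delta'$ of $\Delta$. Taking $\Delta'=\Delta$ shows that $\Theta$ is a world. $\Box$

**Lemma A.9** (Truth). *For every world $\Delta$ and formula $\theta$, we have $\mathcal M_\Gamma,\Delta,\sigma\vDash\theta$ iff $\theta\in\Delta$.*

*Proof.* We use induction on the nesting depth of $\mathsf Q$ and, for a fixed depth, on length. Atoms are covered by Definition A.7 and the comments after it. The Boolean cases are immediate.

If $\mathsf K\phi\in\Delta$, every successor of $\Delta$ contains $\phi$. If $\mathsf K\phi\notin\Delta$, Lemma A.5 applied to the closed theory $\Delta_{\mathsf K}$ gives a successor omitting $\phi$. The induction hypothesis then settles this case.

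Finally, $\mathsf Q^x\phi\in\Delta$ holds iff both of the following do:

- $\mathsf A\phi[y/x]\in\Delta$ for some $y$;
- in the FS cases, $(\mathsf B\phi\to\phi)[z/x]\in\Delta$ for all $z$.

From left to right, use closure under (1) and the axiom $\mathtt{K_{wh}toFS}$. From right to left, use closure under (2) in the FS cases, and (I) otherwise. The formulas in the two conditions have smaller $\mathsf Q$-depth than $\mathsf Q^x\phi$, and every object is the value of a variable. By the induction hypothesis, the conditions therefore say exactly that $\mathcal M_\Gamma,\Delta,\sigma\vDash\mathsf Q^x\phi$. $\Box$

*Proof of Theorem 4.1.* Soundness is Proposition A.1. Now allow the language to have any cardinality.

A consistent formula $\chi$ lies in a countable sublanguage with infinitely many variables. It is consistent in the logic of that sublanguage, since derivations there are also derivations in the full logic. Lemmas A.4 and A.5 give a closed MCS $\Gamma$ of the sublanguage omitting $\neg\chi$. By Lemmas A.8 and A.9, $\chi$ holds at $\Gamma$ in the $S4.2$-model $\mathcal M_\Gamma$. The remaining symbols may be interpreted arbitrarily. Hence every finite subset of a consistent set $\Sigma$ is satisfiable in an $S4.2$-model.

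Regard models as two-sorted first-order structures, with one sort for worlds and one for objects, and give each predicate an extra argument for the world. Definition 3.2 translates each formula into a first-order formula with one free world variable. Reflexivity, transitivity and strong convergence are first-order sentences. These three sentences and the translations of the members of $\Sigma$, all with the same world variable, form a finitely satisfiable set.

By the compactness theorem, every finitely satisfiable set of many-sorted first-order formulas is satisfiable [8, §4.3]. This gives an $S4.2$-model, a world and an assignment satisfying $\Sigma$. $\Box$

**Remark A.10.** For a countable language, compactness can be avoided. Rename the variables of $\Sigma$ injectively so that infinitely many are unused. This does not affect satisfiability. It also preserves consistency, because on each finite subset the renaming agrees with a permutation of $\mathbf X$, and permutations preserve derivations.

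The theory generated by $\Sigma$ is then closed. To see this, repeat the proof of Lemma A.4 with $z$ also absent from $\Sigma$, and conjoin to $\psi_0$ the finitely many members of $\Sigma$ used to derive the premise indexed by $z$. Lemma A.5 now gives a closed MCS $\Gamma\supseteq\Sigma$, and $\mathcal M_\Gamma$ satisfies all of $\Sigma$ at $\Gamma$.
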